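# A SHORT PROOF OF THE CONSISTENCY OF A MINKOWSKI CONTENT ESTIMATOR UNDER ALMOST EVERYWHERE STANDARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a Borel set with closure in $(0,1)^d$, $d\ge2$, whose boundary has a finite Minkowski content $L_0(G)$. Cuevas, Fraiman and Györfi (2013) estimate $L_0(G)$ from $n$ uniform points, labelled as inside or outside $G$, by counting those within distance $\epsilon_n$ of a point with the other label. They prove consistency in $L_2$ when $\epsilon_n\downarrow0$, $n\epsilon_n^d\to\infty$ and $G$ is doubly standard almost everywhere. We give a short, self-contained proof of their theorem. It replaces the analysis of the bias by the choice of one deterministic set, whose points are all counted with probability close to one. With an additional argument, the same set gives almost sure convergence under the same assumptions, a question left open in their paper.

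**Mathematics Subject Classification.** 62G05, 62G20.

**Keywords and phrases.** Minkowski content, boundary estimation, standardness, consistency.

## 1. Introduction

**The problem and the sampling model.** Let $Z_1,Z_2,\ldots$ be independent and uniform on $[0,1]^d$, $d\ge2$. We observe the first $n$ points together with their *labels* $\mathbb I_G(Z_i)$, and we wish to recover the measure of the boundary of the unknown set $G$.

Cuevas, Fraiman and Rodríguez-Casal [2] proposed a plug-in estimator of the Minkowski content for this model. They proved its strong consistency when $\epsilon_n\to0$, $n\epsilon_n^d/\log n\to\infty$ and both $G$ and its complement are standard, uniformly along the boundary. Cuevas, Fraiman and Györfi [1] introduced the counting estimator studied here, together with a weaker, "almost everywhere" form of standardness. Their main result ([1], Thm. 3.1) is its consistency in $L_2$. Later, García Trillos, Slepčev and von Brecht [3] showed that, for $n^{-2/(d+1)}\ll\epsilon_n\ll1$, a rescaled count of close *pairs* with different labels converges almost surely to the De Giorgi perimeter of any set of finite perimeter. Their statistic and their target differ from those of [1], and we know of no other proof of the theorem in [1].

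The purpose of this note is to prove that theorem more simply. The proof in [1] writes the bias as a sum of two integrals, splits each of them according to a truncation level and a shell width, and then takes iterated limits. We instead exhibit one set that fills almost all of the $\epsilon_n$-neighbourhood of the boundary, and on which the probability of not being counted is uniformly small. A single parameter governs the construction, and the mean squared error is bounded by one explicit expression that tends to zero.

Three ingredients are taken from [1]: the binomial upper bound for the count, the removal of a thin outer shell, and the use of a small ball centred on the boundary inside the ball around a sample point. Related bounds appear already in [2]. No result of either paper is assumed.

**Notation.** We write $\mu$ for Lebesgue measure restricted to $[0,1]^d$, and $G^c=[0,1]^d\setminus G$. The closed ball with centre $x$ and radius $t$ is $B(x,t)$. For a compact set $K$, the parallel set $B(K,t)=\bigcup_{x\in K}B(x,t)$ is again compact.

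**General assumptions on $G$.** Throughout, $G$ is a Borel set with $\mu(G)>0$ and $\bar G\subset(0,1)^d$, and the limit (2.1) below exists and is finite. In [1] the topological boundary $\partial G$ is also required to equal the $\mu$-boundary. We do not use that requirement.

## 2. Geometric preliminaries. The estimator

### 2.1. The Minkowski content

The quantity to be estimated is

$$
L_0=L_0(G)=\lim_{t\downarrow0}L(t),\qquad\text{where } L(t)=\frac{\mu(B(\partial G,t))}{2t}. \tag{2.1}
$$

### 2.2. The shape assumption

For $x\in\partial G$ put

$$
r(x)=\inf_{0<t\le1}\frac{\min\{\mu(B(x,t)\cap G),\ \mu(B(x,t)\cap G^c)\}}{t^d}.
$$

This is the smaller of the functions $r_G$ and $r_{G^c}$ of [1]. As an infimum of continuous functions of $x$, it has compact level sets $\{x\in\partial G:r(x)\ge\delta\}$.

Let $P(z)$ be a point of $\partial G$ nearest to $z$, and let $\epsilon_n$ be the smoothing parameters of the estimator. The assumption that $G$ is *doubly standard almost everywhere* reads

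$$
\mu\big(\{z\in B(\partial G,\epsilon_n):\ r(P(z))\le\gamma_n\}\big)=o(\epsilon_n)\quad\text{for every sequence }\gamma_n\to0. \tag{2.2}
$$

The set in (2.2) is the union of the two sets in condition (2.4) of [1], so the two conditions are equivalent. We may read $\mu$ as outer measure in (2.2) and break ties in $P$ arbitrarily, since the proofs need neither uniqueness nor measurability of $P$.

### 2.3. The estimator

Say that $Z_i$, $i\le n$, is *counted* if some $Z_j$, $j\le n$, with the other label lies in $B(Z_i,\epsilon_n)$. If $N_n$ is the number of counted points, the estimator (2.9) of [1] is

$$
L_n=\frac{N_n}{2n\epsilon_n}.
$$

## 3. Consistency

**Theorem 3.1** (Cuevas, Fraiman and Györfi [1]). *Let $G$ satisfy the general assumptions and (2.2), and suppose that $\epsilon_n\downarrow0$ and $n\epsilon_n^d\to\infty$. Then*

$$
\lim_{n\to\infty}\mathbb E\big((L_n-L_0)^2\big)=0.
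$$

*Proof.* Write $\epsilon=\epsilon_n$ and $\delta=\delta_n=(n\epsilon^d)^{-1/(d+2)}$. Both tend to $0$, and we take $n$ so large that both are less than $1$. Define

$$
A_n=B\big(\{x\in\partial G:\ r(x)\ge\delta\},\ (1-\delta)\epsilon\big),\qquad a_n=\frac{\mu(A_n)}{2\epsilon}.
$$

The set $A_n$ lies in $B(\partial G,\epsilon)$ and contains every $z\in B(\partial G,(1-\delta)\epsilon)$ with $r(P(z))>\delta$. So (2.2), with $\gamma_n=\delta_n$, gives $L(\epsilon)\ge a_n\ge(1-\delta)L((1-\delta)\epsilon)-o(1)$. Hence $a_n\to L_0$.

If $z\in A_n$, then $B(z,\epsilon)$ contains a ball $B(x,\delta\epsilon)$ with $r(x)\ge\delta$. Therefore

$$
B(z,\epsilon)\text{ meets each of $G$ and $G^c$ in measure at least }\ p:=\delta(\delta\epsilon)^d=\frac1{n\delta}. \tag{3.1}
$$

Given $Z_1=z\in A_n$, the probability that $Z_1$ is not counted is thus at most $(1-p)^{n-1}\le1/(np)=\delta$. (The inequality holds because $np(1-p)^{n-1}$ is a binomial probability.) By symmetry of the sample, $\mathbb E(L_n)\ge(1-\delta)a_n$.

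A segment joining $G$ to $G^c$ meets $\partial G$, so $N_n$ is at most the number $S_n$ of sample points in $B(\partial G,\epsilon)$. As $S_n$ is binomial with mean $m=2n\epsilon L(\epsilon)$, we have $\mathbb E(N_n^2)\le\mathbb E(S_n^2)\le m^2+m$. Expanding the square,

$$
\mathbb E\big((L_n-L_0)^2\big)\le L(\epsilon)^2+\frac{L(\epsilon)}{2n\epsilon}-2L_0(1-\delta)a_n+L_0^2 .
$$

Since $n\epsilon\ge n\epsilon^d\to\infty$, the right-hand side tends to $L_0^2+0-2L_0^2+L_0^2=0$. $\square$

### 3.1. A by-product: strong consistency

The proof of Theorem 3.1 is complete, and this subsection is a supplement to it. Section 4 of [1] asks whether $L_n$ converges almost surely under (2.2), for suitable smoothing parameters. Because (3.1) holds at every point of a deterministic set, it can be applied to several sample points at once. Factorial moments, a customary tool for random geometric graphs (see, *e.g.*, Penrose [4]), then show that no further condition is needed.

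**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $L_n\to L_0$ almost surely.*

*Proof.* We keep the notation above and take $n$ large. Let $S_n'$ be the number of sample points in $A_n$, and let $M_n$ be the number of these that are not counted. Then

$$
S_n'-M_n\le N_n\le S_n .
$$

Fix $t\in(0,1)$. Bernstein's inequality states that a binomial variable $S$ with mean $m$ satisfies $\mathbb P\{|S-m|\ge u\}\le2\exp(-u^2/(2m+2u/3))$ for $u>0$. Both $S_n$ and $S_n'$ have mean $2n\epsilon(L_0+o(1))$, and $n\epsilon\ge n^{1-1/d}\ge\sqrt n$. With $u=tn\epsilon$ the bounds are therefore summable. By the Borel–Cantelli lemma, $S_n/(2n\epsilon)$ and $S_n'/(2n\epsilon)$ tend to $L_0$ almost surely. It now suffices to prove that $\mathbb P\{M_n\ge tn\epsilon\}\le n^{-2}$ for large $n$.

Let $1\le k\le tn\epsilon/2$, so that $k\le n/2$, and put $\eta=e^{-1/(2\delta)}$. Condition on $Z_j=z_j\in A_n$ for $j\le k$. Set $w_j=\eta$ if $\|z_j-z_i\|>2\epsilon$ for all $i<j$, and $w_j=1$ otherwise. Let $s$ be the number of indices with $w_j=\eta$. The corresponding balls $B(z_j,\epsilon)$ are disjoint. If none of $Z_1,\dots,Z_k$ is counted, then by (3.1) the other $n-k$ points avoid a set of measure at least $sp$ determined by $z_1,\dots,z_k$. This has conditional probability at most

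$$
e^{-spn/2}=\eta^s=w_1\cdots w_k .
$$

The factor $w_j$ depends only on $z_1,\dots,z_j$, and its integral over $z_j\in A_n$ is at most $\eta\mu(A_n)+(k-1)(4\epsilon)^d$. Integrating in the order $z_k,\dots,z_1$ and summing over ordered $k$-tuples of distinct indices, we obtain

$$
\mathbb E\big(M_n(M_n-1)\cdots(M_n-k+1)\big)\le n^k\big(\eta\mu(A_n)+(k-1)(4\epsilon)^d\big)^k .
$$

When $M_n\ge tn\epsilon$, each factor on the left is at least $tn\epsilon/2$. Markov's inequality gives

$$
\mathbb P\{M_n\ge tn\epsilon\}\le\Big(\frac{4a_n\eta+2\cdot4^d(k-1)\epsilon^{d-1}}{t}\Big)^k. \tag{3.2}
$$

For those $n$ with $\epsilon\le n^{-1/(2d)}$, choose $k=\lceil2\log n\rceil$, which is admissible because $n\epsilon\ge\sqrt n$. The base in (3.2) tends to $0$, so the bound is eventually at most $e^{-k}\le n^{-2}$. For the remaining $n$ we have $1/\delta>n^{1/(2d+4)}$, and we choose $k=1$. The bound is then $4a_n\eta/t$, which is again eventually at most $n^{-2}$. $\square$

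## 4. Final remarks

**The plug-in estimator.** The estimator of [2] is $L_{0n}=\mu(B_n)/(2\epsilon_n)$, where $B_n$ is the set of $z\in[0,1]^d$ such that $B(z,\epsilon_n)$ contains sample points with both labels. The set $A_n$ serves for it too. We have $B_n\subset B(\partial G,\epsilon_n)$, and by (3.1) each point of $A_n\cap[0,1]^d$ lies outside $B_n$ with probability at most $2(1-p)^n\le2\delta_n$. So, under the assumptions of Theorem 3.1,

$$
\mathbb E\big((L_{0n}-L_0)^2\big)\le L(\epsilon_n)^2-2L_0(1-2\delta_n)a_n+L_0^2\to0 .
$$

**The role of the shape assumption.** Condition (2.2) is used once, for one sequence $\gamma_n$, to show that $a_n\to L_0$. Both theorems therefore remain true if (2.2) is replaced by this limit. We do not address the question, also raised in [1], of consistency with no shape assumption.
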